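\documentclass{lmcs}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\lock}{{\tt lock}}
\newcommand{\unlock}{{\tt unlock}}
\newcommand{\MUTEX}{{\sc mutex}}

\begin{document}

\title[On the Length of a Doorway]{On the Length of a Doorway, and Why No Constant Suffices for First-Come-First-Served with Reads and Writes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mutual exclusion protocol can promise fairness to a process only after that process has executed an initial part of its entry code, the doorway. Van Glabbeek, Gorla and Spronck distinguish guarantees that start after one instruction from those that start after an arbitrary bounded doorway. We ask how much fairness a doorway of $d$ steps can buy, for deterministic deadlock-free protocols with $n$ processes and any number of read/write registers of any size.

We prove that in every such protocol a process that has already taken $d$ steps can be overtaken by $\lfloor n/2^{O(d^2)}\rfloor$ processes that have not yet started. For fixed $d$, this is optimal up to a constant factor. It follows that first-come-first-served needs a doorway of $\Omega(\sqrt{\log n})$ steps, however expensive the rest of the protocol is. To our knowledge, this is the first superconstant lower bound on doorways with multi-writer registers.

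We then determine the shortest first-come-first-served doorway as a function of the contention $k$. When $n$ is sufficiently large in terms of $k$, it has $\log_2 k\pm O(\log\log k)$ steps; the upper bound uses unbounded atomic registers. As a function of $n$ alone, a gap remains between $\sqrt{\log n}$ and $\log n$.
\end{abstract}

\maketitle

\section{The Doorway Problem}\label{sec:intro}

A mutual exclusion ({\MUTEX}) protocol for $n$ asynchronous processes consists of two functions, \lock\ and \unlock, which surround a critical section and admit one process at a time. All protocols in this paper are deterministic and \emph{deadlock-free}: if some process is running \lock, then later some process enters its critical section.

Following Lamport \cite{Lam74,Lam86}, a \emph{doorway} is an initial part of \lock\ that a process completes in a bounded number of its own steps. A \emph{step} is one access to a shared register.

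\begin{defi}
A protocol is \emph{first-come-first-served} (FCFS) with respect to a doorway if, whenever $p$ completes its doorway before $q$ invokes \lock, process $p$ enters its critical section before $q$ does.
\end{defi}

Van Glabbeek, Gorla and Spronck \cite{GGS26} have shown that the moment at which a guarantee starts deserves attention. Their \emph{bounded bypass} counts the competitions that a process loses after its first instruction, and their \emph{post-doorway bounded bypass} counts those lost after a doorway of any bounded length. They exhibit a protocol that has the second property but not the first. This suggests treating the length of the doorway as a resource: what can be guaranteed after $d$ steps, by the best possible protocol?

The total number of bypasses hardly depends on $d$. If all $n$ processes complete their doorways before anyone enters, then one of them loses $n-1$ competitions, and a linear bound can already be guaranteed after one step (see Remark~\ref{rem:one}). We therefore count only the bypasses that FCFS forbids.

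\begin{defi}
A process $q$ \emph{$d$-overtakes} a process $p$ if $q$ invokes \lock\ after $p$ has taken $d$ steps of its \lock, and $q$ enters its critical section before $p$ does.
\end{defi}

An FCFS protocol with a doorway of at most $d$ steps has no $d$-overtaking. With fetch-and-increment, the ticket lock achieves this for $d=1$. With reads and writes, the doorway of the bakery algorithm \cite{Lam74} takes $\Theta(n)$ steps, and the ticket dispenser of Danek and Golab \cite{DG10} reduces this to a logarithmic number.

Our results concern read/write registers and are summarized in Table~\ref{tab:summary}. Logarithms are to base~2. The main contributions are the two lower bounds, Theorems~\ref{thm:many} and~\ref{thm:few}. The upper bounds come from a variant of the algorithms just cited, which we analyse in order to match the leading constant.

\begin{table}[h]
\centering
\begin{tabular}{l||c|c}
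\textbf{Quantity} & \textbf{Lower bound} & \textbf{Upper bound}\\ \hline\hline
Processes that $d$-overtake one process & $\lfloor n/2^{350d^2}\rfloor$ & $n-1$ \rule{0pt}{13pt}\\ \hline
FCFS doorway, $n$ processes & $\Omega(\sqrt{\log n})$ & $O(\log n)$ \rule{0pt}{13pt}\\ \hline
FCFS doorway, contention $k$ & $\lfloor\log k-\log\log k\rfloor$ & $\log k+O(\log\log k)$ \rule{0pt}{13pt}
\end{tabular}
\caption{Worst-case bounds for the best protocol. The last lower bound assumes $k\geq16$ and $n$ sufficiently large in terms of $k$. The upper bounds are proved for unbounded atomic registers.}
\label{tab:summary}
\end{table}

The lower bounds that we know from the literature do not address this question. Those for mutual exclusion \cite{AK02,AHW08} count the cost of a whole passage, all of which might be paid after the doorway. Those for counters and max registers \cite{JTT00,ACAH16} use an operation that must return a correct value, whereas a doorway need not compute anything. It only has to leave enough evidence, in registers or in local states, for the order to be worked out later. The closest work is on timestamps, by Ellen, Fatourou and Ruppert \cite{EFR08} and by Helmi, Higham, Pacheco and Woelfel \cite{HHPW14}. For processes with identifiers, they bound the number of registers, a resource that we leave unlimited.

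Our proofs are covering arguments in the sense of Burns and Lynch \cite{BL93}. Exchanging two runs between block writes is the device of \cite{EFR08}. We also use a lexicographic measure of progress, as in \cite{ACAH16}, and we erase processes that nobody has seen, as in \cite{AK02}. The main difficulty is that a pending write can be used only once, and producing new pending writes uses up old ones. For anonymous processes one can make as many copies as needed by cloning \cite{FHS98}, but processes with identifiers have no clones. Sections~\ref{sec:many} and~\ref{sec:few} develop two substitutes.

\section{Assumptions on the Model}\label{sec:model}

Processes communicate only by reading and writing registers. Any process may access any register, and neither the number of registers nor their domains are restricted. Processes may have different programs and may refrain from invoking \lock\ forever. We treat steps as atomic. Since safe and regular registers behave atomically when operations do not overlap, the lower bounds hold for them as well.

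A \emph{configuration} consists of the states of all processes and the values of all registers. We identify the invocation of \lock\ with its first step, and regard entering the critical section as a separate event. A process is \emph{fresh} if it has taken no step, and is a \emph{participant} otherwise. It \emph{covers} a register if its next step is a write to that register. A \emph{block} for a finite set $R$ of registers consists of one covering process for each register of $R$. To \emph{execute} the block is to let these processes write.

In Sections~\ref{sec:many} and~\ref{sec:few} we fix a protocol and an integer $d\geq1$. We may assume that \lock\ always takes at least $d$ steps, by appending reads of a dummy register. This creates no new $d$-overtaking: by mutual exclusion, a process that has reached these reads cannot be overtaken. Our constructions run only the first $d$ steps of each process, and they end with an application of the following lemma.

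\begin{lem}\label{lem:swap}
Consider two executions that end in the same configuration and in which no process has entered its critical section. Let $P$ and $Q$ be disjoint sets of $w\geq1$ processes each. Suppose that in the first execution all of $P$ take $d$ steps before any of $Q$ starts, and in the second all of $Q$ take $d$ steps before any of $P$ starts. Then one of the executions can be extended, without new participants, so that some process is $d$-overtaken by $w$ processes.
\end{lem}
\begin{proof}
From the common configuration, schedule the participants fairly and allow no new invocation of \lock. By deadlock-freedom, all of them eventually enter. Let $p$ be the last process of $P\cup Q$ to do so. If $p\in P$, then all of $Q$ $d$-overtake it in the extension of the first execution. The case $p\in Q$ is symmetric.
\end{proof}

\section{Overtaking after a Short Doorway}\label{sec:many}

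We divide the processes into crews and maintain, for each crew, a plan for running many of its processes for $d$ steps. If large parts of two plans do not interfere, Lemma~\ref{lem:swap} applies. Otherwise we spend one crew to cover registers through which it interferes with many others. This damages the remaining plans, and a potential function shows that the gain exceeds the damage.

We use the parameters
\[
c=54^d,\quad K=66c,\quad s=2^d,\quad M=dK+1,\quad \Lambda=16cMs,\quad h=10d+4,
\]
and put $\tau=\Lambda^h$, $m=\lfloor n/(6^dK)\rfloor$ and $m_j=6^{d-j}m$. Assume that $m\geq1$.

At each stage there are a reachable configuration $C$, a finite set $R$ of registers, a \emph{spare} block for $R$, and at most $K$ \emph{crews}. A crew has a \emph{pool} of $m_0$ fresh processes and $d$ blocks $B_1,\dots,B_d$ for $R$. All pools and blocks are pairwise disjoint. At the start, $C$ is the initial configuration, $R=\emptyset$, and there are $K$ crews.

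\subsection{Teams}\mbox{}\medskip

\noindent
Fix a crew. A \emph{team} of level $j\leq d$ has a set of processes from the pool, one of which is its \emph{leader}. It also has a record of the first $j$ steps of the leader, including the values read. For $j<d$, this record determines the \emph{next access} of the leader, and thus the \emph{next register} of the team. Teams are plans: their processes are still fresh in $C$.

\begin{defi}
A team of level $0$ is a single process. A team of level $j\geq1$ is made from a team $T$ of level $j-1$, its \emph{parent}. It keeps the leader of $T$ and adds the next access of $T$ to the record, in one of two ways.
\begin{itemize}
\item The \emph{plain} team $(T)$ has the processes of $T$. If the new step reads $y\in R$, the recorded value is the one that $B_j$ writes to $y$. If it reads $y\notin R$, the recorded value is that of the last write to $y$ among the steps of $T$ (defined below), or the value of $y$ in $C$ if there is no such write.
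\item The \emph{served} team $(T,H)$ can be formed when the next access of $T$ reads some $y\notin R$, and $H$ is a team of level less than $j$, disjoint from $T$, whose next access writes $y$. It has the processes of both teams. The recorded value is the one that the leader of $H$ is about to write.
\end{itemize}
\end{defi}

The \emph{subteams} of a team are the team itself and, recursively, the subteams of $T$ and $H$. Each subteam of level $j\geq1$ contributes to \emph{round} $j$. A plain subteam contributes the $j$th step of its leader. A served subteam $(T,H)$ contributes a \emph{pair}: the write of the leader of $H$, immediately followed by the read of the leader of $T$.

These contributions are the \emph{steps} of the team. They are ordered by rounds. Within a round the plain reads come first, then the pairs, and then the plain writes, with ties broken by the index of the leader. The \emph{run} of a set of disjoint teams consists of all their steps in this order, with $B_j$ executed at the beginning of round $j$, for $j=1,\dots,d$.

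We say that a team \emph{accesses} or \emph{writes} a register if one of its steps does. A team has fewer than $2^d$ subteams of positive level, so it accesses at most $s$ registers. If it writes $y$, then it has a proper subteam whose next access writes $y$.

A team is \emph{alive} when it is formed, and we form teams only from alive teams. When the construction moves to its next stage, some registers outside $R$ are written and some are added to $R$. Every team that accesses such a register then \emph{dies}. Thus subteams of alive teams are alive, and the values recorded in an alive team obey the definition for the current $C$ and $R$.

\subsection{Ladders}\mbox{}\medskip

\noindent
Each crew maintains a \emph{ladder}, that is, sets $F_0,\dots,F_d$ with the following properties.
\begin{itemize}
\item[(L1)] $F_j$ consists of $m_j$ pairwise disjoint teams of level $j$.
\item[(L2)] For $j\geq1$, every member of $F_j$ has the form $(T)$ or $(T,H)$, where $T\in F_{j-1}$ and $H$ is a subteam of a member of $F_{j-1}$.
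\item[(L3)] If an alive plain member of $F_j$ reads $y\notin R$ in round $j$, then no other member of $F_j$, alive or dead, writes $y$ before round $j$.
\item[(L4)] At least half of the members of each $F_j$ are alive.
\end{itemize}
The alive members of $F_d$ are the \emph{top teams} of the crew. By (L2) and induction on $k$, a subteam of level $i$ of a member of $F_k$ is a subteam of some member of $F_j$ whenever $i\leq j\leq k$. In particular, it belongs to $F_i$.

\begin{lem}\label{lem:run}
Choose some top teams of a crew, and let $\mathcal S$ consist of one subteam of each. Take a configuration that agrees with $C$ on the processes of the crew and on the registers outside $R$ that $\mathcal S$ accesses. From this configuration the run of $\mathcal S$ can be executed, and every read returns its recorded value.
\end{lem}
\begin{proof}
We use induction along the run. As processes are deterministic, only the values read need checking. A read in a pair immediately follows the intended write. A plain read of $y\in R$ in round $j$ follows $B_j$ with no write in between.

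Now let the subteam $(T)\in F_j$ read $y\notin R$. Any earlier write to $y$ in the run is contributed by a subteam of level less than $j$, which is a subteam of some member of $F_j$. By (L3), that member is $(T)$. So the earlier writes to $y$ are exactly those of $T$, in the same order, and the read returns its recorded value.
\end{proof}

Put $a_j=9^{d-j}$. Let $u_j$ be the number of alive members of $F_j$ whose next register is outside $R$, and let $z_j$ be the number of dead members. The \emph{potential} of the crew is
\begin{equation}\label{eq:pot}
\sum_{j=0}^{d-1}a_ju_j+4\sum_{j=1}^{d}a_jz_j .
\end{equation}
The first sum never exceeds $\sum_j a_jm_j=m\sum_j54^{d-j}\leq2cm$.

\begin{lem}\label{lem:repair}
Initially every crew has a ladder of potential at most $2cm$. At any stage, sets satisfying {\rm(L1)--(L3)} can be replaced by a ladder without increasing the potential.
\end{lem}
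\begin{proof}
We first show how to build $F_j$, with all members alive, when at least half of $F_{j-1}$ is alive. There are then at least $3m_j$ alive members of $F_{j-1}$. Join two of them by an edge if the next access of one, $T$, reads a register $y\notin R$ that the other, $T'$, writes. Take a maximal matching.

If it has at least $m_j$ edges, form a served team $(T,H)$ from each of $m_j$ edges, where $H$ is a subteam of $T'$ whose next access writes $y$. Then (L3) is vacuous. Otherwise at least $m_j$ vertices are unmatched, and no two of them are adjacent. Form plain teams from $m_j$ of these; they satisfy (L3). In both cases (L1) and (L2) hold. Starting from the pool, this proves the first claim.

For the second claim, let $i$ be the least level at which (L4) fails, if there is one. Teams of level $0$ never die, so $i\geq1$. Rebuild $F_i,\dots,F_d$. The second term of \eqref{eq:pot} falls by more than $2a_im_i$, and the first grows by at most $\sum_{j\geq i}a_jm_j\leq2a_im_i$.
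\end{proof}

\subsection{Exchanging Two Crews or Spending One}\mbox{}\medskip

\noindent
A register outside $R$ is \emph{heavy} for a crew if at least $\tau$ of its top teams write it. A crew $E$ \emph{threatens} another crew $E'$ if at least $m/4$ top teams of $E'$ access a register that is heavy for $E$.

\begin{lem}\label{lem:exchange}
Let $w=\lfloor m/(32s\tau)\rfloor\geq1$. If there are two crews neither of which threatens the other, then in some execution a process is $d$-overtaken by $w$ processes.
\end{lem}
\begin{proof}
By (L4), each of the two crews has $a=\lceil m/4\rceil$ top teams that access no register heavy for the other crew. Call these two sets of teams $A$ and $A'$. A team of $A$ and a team of $A'$ \emph{conflict} if one writes a register outside $R$ that the other accesses.

Each team accesses at most $s$ registers outside $R$, and each of these is written by fewer than $\tau$ teams on the other side. So there are at most $2as\tau$ conflicting pairs, and at least $a/2$ teams of $A$ have at most $4s\tau$ conflicts each. Choose $w$ of them. Together they conflict with at most $4s\tau w\leq a/2$ teams of $A'$, so we can choose $w$ teams of $A'$ that conflict with none of them.

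Let $\gamma$ and $\gamma'$ be the runs of the two chosen sets, and let $\beta$ execute the spare block. By Lemma~\ref{lem:run}, both $\gamma\gamma'\beta$ and $\gamma'\gamma\beta$ can be executed from $C$, and each process ends in the same state in both. A register outside $R$ is written in at most one of $\gamma$ and $\gamma'$, and a register in $R$ is last written in $\beta$. Hence the final configurations coincide. Apply Lemma~\ref{lem:swap} to the two sets of leaders.
\end{proof}

Let $\Psi$ be the sum of the potentials of all current crews.

\begin{lem}\label{lem:spend}
If a crew $E$ threatens at least $K/4$ others, then the construction can move to a stage in which $E$ has been removed and $\Psi$ has fallen by at least $Km/16$.
\end{lem}
\begin{proof}
For a set $Z$ of registers outside $R$, define its \emph{weight} $G(Z)$ as follows. In every crew other than $E$, and for every $j<d$, each alive member of $F_j$ whose next register lies in $Z$ contributes $a_j$. Weight is additive, and the total weight is at most $2cKm$.

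\smallskip\noindent\emph{Choosing the registers to cover.}
For $0\leq t\leq h$, let $X_t$ be the set of registers outside $R$ that at least $\Lambda^t$ top teams of $E$ write. Then $X_0\supseteq\dots\supseteq X_h$, and $X_h$ is the set of registers heavy for $E$. A top team that accesses $X_h$ has a proper subteam whose next register is in $X_h$, and different top teams have different subteams. Since $a_j\geq9$ for $j<d$,
\[
G(X_h)\geq9\cdot\frac K4\cdot\frac m4\geq\frac{Km}2 .
\]
Thus $G(X_0)/G(X_h)\leq4c<(3/2)^h$, and some $t\in\{1,\dots,h\}$ has $G(X_{t-1})\leq\frac32G(X_t)$. Put $X=X_t$, so that
\begin{equation}\label{eq:band}
G(X)\geq Km/2\qquad\text{and}\qquad G(X_{t-1}\setminus X)\leq G(X)/2 .
\end{equation}

\smallskip\noindent\emph{Choosing the teams to run.}
A team writes at most $s$ registers. So, for every $Z\subseteq X$, at least $|Z|\Lambda^t/s$ top teams of $E$ write a register of $Z$. By Hall's theorem there are pairwise disjoint sets $W_y$, for $y\in X$, where $W_y$ consists of $\Lambda^t/s\geq M$ top teams of $E$ that write $y$.

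Choose $M$ teams uniformly at random from each $W_y$. Any given team is chosen with probability at most $Ms/\Lambda^t$. Let $Y$ be the set of registers outside $R$ that the chosen teams write. A register outside $R\cup X_{t-1}$ is written by fewer than $\Lambda^{t-1}$ top teams of $E$, so it lies in $Y$ with probability at most $Ms/\Lambda=1/(16c)$. The expectation of $G(Y\setminus X_{t-1})$ is therefore at most $Km/8\leq G(X)/4$. Fix a choice that does not exceed this bound. By \eqref{eq:band},
\begin{equation}\label{eq:damage}
G(Y\setminus X)\leq\tfrac34G(X).
\end{equation}

\smallskip\noindent\emph{The next stage.}
From each chosen team in $W_y$ take a subteam whose next access writes $y$. Execute the run of all these subteams from $C$, as Lemma~\ref{lem:run} allows, and let the result be the new $C$. Outside $R$, only registers of $Y$ have been written. Every $y\in X$ is now covered by $M=dK+1$ leaders. Add $X$ to $R$, and use these leaders to complete the spare block and the blocks of the other crews. Remove $E$.

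\smallskip\noindent\emph{The change in potential.}
Removing $E$ does not increase $\Psi$. In the other crews, the first sums in \eqref{eq:pot} fall by at least $G(X)$ in total, because $X$ has joined $R$.

A team that has just died accesses a register of $X\cup Y$. So it has a proper subteam $T$, of some level $i$, that contributed $a_i$ to $G(X\cup Y)$. Charge the death to $T$. By (L1), $T$ is a subteam of at most one member of each $F_j$. The deaths charged to $T$ therefore add at most $4\sum_{j>i}a_j\leq a_i/2$ to the potential. By \eqref{eq:band} and \eqref{eq:damage}, $\Psi$ falls by at least
\[
G(X)-\tfrac12G(X\cup Y)=\tfrac12\bigl(G(X)-G(Y\setminus X)\bigr)\geq\tfrac18G(X)\geq Km/16 .
\]
Finally, restore (L4) by Lemma~\ref{lem:repair}.
\end{proof}

\begin{thm}[Overtaking after $d$ steps]\label{thm:many}
Let $d\geq1$. Every deterministic deadlock-free {\MUTEX} protocol for $n$ processes that uses only read/write registers has an execution in which some process is $d$-overtaken by at least $\lfloor n/2^{350d^2}\rfloor$ processes.
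\end{thm}
\begin{proof}
We have $\Lambda\leq2^{23d}$, $h\leq14d$ and $32\cdot6^dKs\leq2^{21d}$. Hence
\[
w=\Bigl\lfloor\frac{m}{32s\tau}\Bigr\rfloor=\Bigl\lfloor\frac{n}{32\cdot6^dKs\Lambda^h}\Bigr\rfloor\geq\Bigl\lfloor\frac{n}{2^{350d^2}}\Bigr\rfloor .
\]
If $w=0$ there is nothing to prove, so let $w\geq1$; then also $m\geq1$.

Apply Lemma~\ref{lem:spend} for as long as possible. Initially $\Psi\leq2cKm$, and $\Psi$ is never negative, so the lemma is applied at most $32c$ times. At least $34c$ crews remain. If in every pair of them one threatened the other, some crew would threaten at least $(34c-1)/2\geq K/4$ others, and Lemma~\ref{lem:spend} would apply again. So there is a pair to which Lemma~\ref{lem:exchange} applies.
\end{proof}

\begin{cor}\label{cor:sqrt}
If such a protocol is FCFS with a doorway of at most $d$ steps, then $d>\sqrt{(\log n)/350}$.
\end{cor}

Much shorter doorways miss FCFS by a wide margin: for $d=o(\sqrt{\log n})$, the theorem gives $n^{1-o(1)}$ overtaking processes.

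\section{Overtaking with Few Participants}\label{sec:few}

We now bound the number of processes that must take part in a single $d$-overtaking. If $n$ is very large, we can select processes that behave alike and erase most of them afterwards. This section is independent of the previous one.

\subsection{Grids}\mbox{}\medskip

\noindent
A \emph{grid} has an execution $\alpha$ ending in a configuration $C$, a finite set $R$ of registers, a word $v\in\{0,1\}^j$ with $j\leq d$, and at least two pairwise disjoint \emph{rows}. A row has $d+1$ disjoint blocks $B_1,\dots,B_{d+1}$ for $R$, a nonempty set of fresh \emph{members}, and some further fresh processes, its \emph{helpers}.

Each row has a \emph{run} from $C$, consisting of $j$ rounds. In round $i$, every member takes its $i$th step, and so does every helper that has not yet been stopped. These steps may be preceded by a single \emph{serving write}, made by a process of $B_i$ or by a stopped helper. We require the following.
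\begin{itemize}
\item[(G1)] Apart from the serving write, the steps in a round of a row are all reads or all writes. The round is either \emph{common} or \emph{private}. In a common round, all its steps access one register. In a private round there is no serving write, and each process accesses a register outside $R$ that no other process accesses, either in $\alpha$ or up to and including this round in the run of any row.
\item[(G2)] If round $i$ is a common read of $y\in R$, it is served by the process of $B_i$ that covers $y$. If it is a common read of $y\notin R$, and a member of the row has written $y$ earlier, it is served by a helper.
\item[(G3)] If two rows access a register $y\notin R$, then no row writes $y$. Moreover, the first round $i$ in which any row accesses $y$ is a common read of $y$ in every row, and $v_i=0$.
\end{itemize}

We shall use two consequences. First, by (G1) and (G2), a write by a member is never read by another process in the run of its row. We may therefore delete members, or stop them early, without changing what the others do. Deleting rows or members preserves (G1)--(G3), as does cutting all runs and the word $v$ after the same round.

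Second, executing the run of one row does not change what another row reads in its run. Reads in $R$ are served, and (G3) covers the other registers. By (G1) and (G3), a row also never accesses a register that another row uses in a private round. So we may append the run of one row to $\alpha$ and delete that row, and the remaining rows still satisfy (G1)--(G3).

A \emph{move} replaces a grid whose word $v$ has length less than $d$ by another grid, and adds at most one helper to each row. It is of one of two kinds.
\begin{itemize}
\item An \emph{extension} keeps $\alpha$ and $R$, and appends a letter to $v$.
\item A \emph{firing} appends the run of one row to $\alpha$ and adds one register to $R$. It replaces $v$ by $u1$, where either $u=v$ or $u0$ is a prefix of $v$.
\end{itemize}
We start with $\alpha$, $R$ and $v$ empty and with no helpers. Every move increases $v$ in the lexicographic order, in which a proper prefix is smaller. So there are fewer than $2^{d+1}$ moves. Each firing produces a word of length at most $d$ that ends in $1$, so there are at most $2^d-1$ firings.

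The \emph{core} of a row is the set of registers that it accesses in common rounds or through helpers. By the bound on the number of moves, a core has at most $D=d2^{d+2}$ registers.

\begin{lem}\label{lem:move}
For every $K'\geq2$ there is a $K$, depending only on $K'$ and $d$, such that for all $L'\geq1$ and $A$ there is an $L$, depending only on $K',L',A$ and $d$, with the following property. Suppose that a grid obtained by moves has $K$ rows of $L$ members, that $\alpha$ has at most $A$ steps, and that $|v|<d$. Then some move yields a grid with $K'$ rows of $L'$ members. If this move is a firing, the appended run uses $K'(d+1)$ members.
\end{lem}
\begin{proof}
Let $j=|v|$, $K_1=(2D+1)(K'+2)$ and $K=4K_1^2$. Let $L=2L_1^2$, where $L_1$ is sufficiently large for the selections below.

Consider the $(j+1)$st steps of the members. In each row, the pigeonhole principle gives $L_1$ members whose steps are all reads or all writes, and access either one register or pairwise distinct registers. Keep only these members. Then keep $K_1$ rows that agree on both alternatives. If each row $E$ accesses one register $y_E$, we can also arrange that the $y_E$ are pairwise distinct or all equal. This leaves three cases. In each of them, surplus rows and members are deleted at the end.

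\smallskip\noindent\emph{Case 1: within each row, the new registers are distinct.}
Keep $K'$ rows, and choose $L'$ members of each uniformly at random. Let $Z$ consist of $R$, the registers accessed in $\alpha$, and the cores of these rows. Its size is bounded independently of $L_1$. The new register of a chosen member lies in $Z$ with probability at most $|Z|/L_1$. Given another chosen member, of any row, it is one of the at most $d$ old or new registers of that member with probability at most $d/(L_1-1)$. For large $L_1$, a union bound gives a choice in which none of these events occurs. Append the new steps as a private round, and append $0$ to $v$. Each new register is accessed by only one process, so (G1)--(G3) hold.

\smallskip\noindent\emph{Case 2: the registers $y_E$ are pairwise distinct.}
Draw an arc from $E'$ to $E\neq E'$ if $y_E$ is in the core of $E'$. All outdegrees are at most $D$, so there is an independent set of at least $K_1/(2D+1)\geq K'$ rows. Keep $K'$ of them. Delete every member that has accessed one of their registers $y_E$ in a private round. By (G1), at most $K'$ members are deleted. Now no row other than $E$ accesses $y_E$.

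Append the new steps as a common round, and append $0$ to $v$. A read of $y_E\in R$ is served from $B_{j+1}$. For a read of $y_E\notin R$ that some member of $E$ has written, turn one such member into a helper. It now stops just before that write, and performs it as the serving write of round $j+1$. No other process had read from it, so the earlier steps of the others are unchanged. Thus (G1)--(G3) hold.

\smallskip\noindent\emph{Case 3: all members of all rows access the same register $y$.}
If $y\in R$, append the new steps as a common round, serve reads from $B_{j+1}$, and append $1$ to $v$.

Suppose that $y\notin R$. If exactly one row has accessed $y$ in rounds $1,\dots,j$, delete that row. If now no row has accessed $y$, put $i=j+1$. Otherwise let $i$ be the first round in which $y$ is accessed; by (G3), it is a common read of $y$ in every row, and $v_i=0$. In either case no row has written $y$. So, if the new steps are reads, we can append them as a common round and append $0$ to $v$.

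If they are writes, keep $K'+1$ rows. Append to $\alpha$ the run of one of them, with $K'(d+1)$ of its members, and delete that row. These members now cover $y$. Cut the other runs and the word $v$ after round $i-1$, so that no run accesses $y$. Add $y$ to $R$, giving one of the covering processes to each remaining block. The next steps of all remaining members are now all reads of $y$ or all writes to $y$. Append them as in the case $y\in R$. The new word is $v_1\cdots v_{i-1}1$, so this move is a firing.
\end{proof}

\subsection{Erasing the Processes That Nobody Has Seen}\mbox{}

\begin{thm}[Overtaking with few participants]\label{thm:few}
For every $d\geq1$ there is an $n_0(d)$ with the following property. Every deterministic deadlock-free {\MUTEX} protocol for $n\geq n_0(d)$ processes that uses only read/write registers has an execution with at most $d(2^d+2)+2$ participants in which some process is $d$-overtaken.
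\end{thm}
\begin{proof}
We choose parameters for $2^{d+1}$ successive applications of Lemma~\ref{lem:move}. First choose the numbers of rows, working backwards from $2$. They bound the length of every appended run, and so give a bound $A$ on the length of $\alpha$ that depends only on $d$. Then choose the numbers of members, working backwards from $1$. Let $n_0(d)$ be the number of processes in the resulting initial grid.

Apply moves until $|v|=d$. Keep two rows with one member each, $p$ and $q$, and let $\gamma$ and $\gamma'$ be their runs. Only common rounds access $R$, so $\gamma$ accesses at most $d$ registers of $R$. Let $\beta$ consist of the writes to these registers by the block $B_{d+1}$ of the first row. Both $\alpha\gamma\gamma'\beta$ and $\alpha\gamma'\gamma\beta$ are executions. Each read obtains its value from the same write in both, or from the initial configuration in both.

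Let $V$ consist of $p$, $q$, the processes of $\beta$, and every process with a write that another process reads. Apart from $\beta$, each execution consists of at most $(2^d-1)+2$ runs, each of at most $d$ rounds. In a private round nobody reads from another process. In a common round all reads obtain their value from the same source. Hence
\[
|V|\leq2+d+d(2^d+1)=d(2^d+2)+2 .
\]

Erase from both executions all steps of processes outside $V$. Every remaining read keeps its source, so we again have two executions, and each process ends in the same state in both. A register written in both $\gamma$ and $\gamma'$ lies in $R$ by (G3), and is last written in $\beta$. For every other register, the remaining writes occur in the same order in both executions. So the final configurations coincide, and Lemma~\ref{lem:swap} applies with $P=\{p\}$ and $Q=\{q\}$.
\end{proof}

\begin{cor}\label{cor:log}
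Let $k\geq16$, and let $n$ be sufficiently large in terms of $k$. Every deterministic deadlock-free FCFS protocol for $n$ processes that uses only read/write registers has an execution with at most $k$ participants in which some doorway takes at least $\lfloor\log k-\log\log k\rfloor$ steps.
\end{cor}
\begin{proof}
Put $d=\lfloor\log k-\log\log k\rfloor-1\geq1$. Then $d2^d\leq k/2$ and $2d+2\leq2\log k\leq k/2$. By Theorem~\ref{thm:few}, a process is $d$-overtaken in an execution with at most $k$ participants. By FCFS, its doorway takes more than $d$ steps.
\end{proof}

\section{On Matching the Bound for a Given Contention}\label{sec:alg}

We now show that the leading term in Corollary~\ref{cor:log} is exact. The \emph{contention} of a doorway is the largest number of processes that, at some moment during that doorway, have started \lock\ and not finished \unlock. It is at most the number of participants, so Corollary~\ref{cor:log} holds for this measure too.

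Algorithm~\ref{alg} uses the waiting rule of the bakery algorithm \cite{Lam74}. As in \cite{DG10}, a process finds its ticket by searching an array of bits, starting from the last ticket served. The search is that of Bentley and Yao \cite{BY76}. Pairs are compared lexicographically, and we make no attempt to bound the space.

\begin{algorithm}[h]
\caption{An FCFS protocol with a short doorway, for process $i$. Initially BASE $=0$, NUM[$j$] $=\infty$ for all $j$, and USED[$t$] $=0$ for all $t\geq1$.}
\label{alg}
\begin{algorithmic}[1]
\Statex \lock($i$) :=
\State\quad NUM[$i$] $\gets0$
\State\quad $b\gets$ BASE
\State\quad $t\gets b+\mathit{search}(b)$
\State\quad USED[$t$] $\gets1$ \Comment{end of the doorway}
\State\quad NUM[$i$] $\gets t$
\State\quad {\bf for} each $j\neq i$ {\bf do await} $(\mathrm{NUM}[j],j)>(t,i)$
\Statex \unlock($i$) :=
\State\quad BASE $\gets t$
\State\quad NUM[$i$] $\gets\infty$
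\end{algorithmic}
\end{algorithm}

To \emph{probe} $x$ is to read USED[$b+x$]. The function $\mathit{search}(b)$ first probes $1$, and returns $1$ if it reads $0$. Otherwise it proceeds as follows.
\begin{enumerate}
\item It probes $2^e$ for $e=1,2,4,8,\dots$ until it reads $0$.
\item It bisects the last interval of exponents, finding an $\ell$ such that it has read $1$ at $2^{\ell-1}$ and $0$ at $2^\ell$.
\item It bisects between these two positions, and returns an $x$ such that it has read $1$ at $x-1$ and $0$ at $x$.
\end{enumerate}
Bisection keeps a left endpoint at which $1$ was read and a right endpoint at which $0$ was read, so it works even if the array changes. We have $\ell=\lceil\log x\rceil$, and there are at most $\ell+2\lceil\log\ell\rceil+1$ probes.

Call $(t,i)$ the \emph{label} of an invocation by process $i$ that obtains the ticket $t$.

\begin{lem}\label{lem:order}
An invocation that starts after another has completed its doorway obtains a larger ticket. Of two invocations with tickets, the one with the larger label does not enter before the other has executed line~8.
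\end{lem}
\begin{proof}
The set bits of USED always form an initial segment. Indeed, when USED[$t$] is set, $t-1$ is $0$, or a ticket read from BASE, or an index at which $1$ was read. A process has read $0$ at its own ticket, so this ticket exceeds every index set before its search. This proves the first claim, and also the second for two invocations by the same process.

Let $(t,i)<(t',j)$ with $i\neq j$, and consider the successful read of NUM[$i$] by $j$ in line~6. If it preceded line~1 of the invocation by $i$, the first claim would give $t>t'$. Between lines~1 and~8 of that invocation, NUM[$i$] is $0$ or $t$, and the test fails. So the read follows line~8.
\end{proof}

\begin{thm}[A doorway of almost optimal length]\label{thm:alg}
With unbounded atomic registers, Algorithm~\ref{alg} is an FCFS {\MUTEX} protocol in which every invocation of \lock\ terminates. A doorway of contention at most $k$, where $k\geq2$, takes at most $\log k+2\log\log k+O(1)$ steps.
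\end{thm}
\begin{proof}
Mutual exclusion and FCFS follow from Lemma~\ref{lem:order}. The lemma also shows that BASE never decreases.

Suppose that process $i$ reads $b$ in line~2, and consider any moment of its search. Each set bit beyond $b$ was set by an invocation that had not executed line~7 when $i$ read BASE, and each invocation sets only one bit. At most $k-1$ of these invocations had started when $i$ read BASE. Those that started later cannot pass line~6 while NUM[$i$] $=0$, so there are at most $k-1$ of them too. Hence every probe at $2k-1$ or beyond reads $0$. The search therefore terminates with $x\leq2k-1$, which gives the bound on the doorway.

Finally, suppose that some invocation waits forever, and take one with the least label $(t,i)$. It waits forever for a particular process $j$. Since the tickets of $j$ increase, only finitely many of its invocations have smaller labels, and these terminate by minimality. Afterwards, either $j$ stays idle or it publishes a larger label and, by Lemma~\ref{lem:order}, never enters. In both cases NUM[$j$] eventually keeps a value that lets $i$ pass, a contradiction.
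\end{proof}

\begin{rem}\label{rem:one}
An invocation by $j$ that starts after line~1 of process $i$ cannot enter until $i$ has executed line~5. The next invocation by $j$ then starts after the doorway of $i$. So every other process $1$-overtakes $i$ at most once. This gives the bound $n-1$ in Table~\ref{tab:summary}, and shows that Theorem~\ref{thm:many} is optimal up to a constant factor for each fixed $d$. Counting also the invocations already in progress, Algorithm~\ref{alg} satisfies bounded bypass in the sense of \cite{GGS26}, with bound $2(n-1)$.
\end{rem}

\section{Discussion and Conclusions}

The two starting points for fairness distinguished in \cite{GGS26} differ in what read/write protocols can achieve. After one step, or any fixed number of steps, a linear number of later arrivals can still overtake a process. After logarithmically many steps, all overtaking can be prevented. By Corollary~\ref{cor:log} and Theorem~\ref{thm:alg}, the shortest FCFS doorway at contention $k$ has $\log k\pm O(\log\log k)$ steps, provided that $n$ is large enough and space is unrestricted.

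The restriction to reads and writes is essential. With compare-and-swap, lines 2--4 of Algorithm~\ref{alg} can be replaced by reading a ticket $t$ from a counter, initially $1$, and trying once to change the counter from $t$ to $t+1$. Whether or not the attempt succeeds, later doorways read a larger value. So Lemma~\ref{lem:order} still holds, and the doorway has three steps.

We have not determined the shortest doorway as a function of $n$ alone; it lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. Theorem~\ref{thm:few} does not close this gap, because our $n_0(d)$ is very large. In Theorem~\ref{thm:many}, the square arises only in Lemma~\ref{lem:spend}, which examines $O(d)$ thresholds that are a factor $2^{O(d)}$ apart. We have not optimized the constant $350$, and the bounds say little about small systems. We also leave open how the optimal number of overtaking processes falls from linear to zero as $d$ grows.

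\end{document}
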